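# A power saving in CP rank for all sparse tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the CP rank of a tensor of which only the size and the number of nonzero entries are known. For an $n\times n\times n$ tensor with $m$ nonzero entries, adding up the ranks of the slices gives the bound $\min\{m,n^2\}$, and for many supports no change of basis improves it. We prove that the CP rank is at most $n^{1+\varepsilon}+100\,n^{-\delta}m$ for every $\varepsilon>0$, where $\delta>0$ depends only on $\varepsilon$. Nothing is assumed about the support, the entries or the field. Hence every bilinear map whose number of terms exceeds its number of variables and outputs by a polynomial factor can be evaluated with polynomially fewer multiplications than terms. We also show that $\min\{m,n^2\}$ can be lowered by a power of $n$ throughout the range $n^{1+\varepsilon}\le m\le n^{3-\varepsilon}$. For tensors of order $N$ we obtain a power saving above $m=n^{N/2}$, and this threshold is optimal for even $N$.

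**Mathematics Subject Classification** 15A69 · 68Q25 · 05D40

## 1 Introduction

The CANDECOMP/PARAFAC (CP) rank of a tensor is the length of its shortest expansion into rank-one terms. For matrices, Gaussian elimination finds such an expansion. For third-order tensors the problem is NP-hard [9], and one has to work with bounds.

The classical upper bound is the sum of the ranks of the slices [11]. Zeng, Jiang and Ng [16] apply it after a change of basis, show that the result lies between the CP rank and its square, and use it in place of the CP rank in tensor completion. This leads to the question of how much is lost when the slices are decomposed one at a time.

Sparse tensors are the natural test case. They occur in completion as sampled data and as corruptions, and their slices need have nothing in common. If $\mathcal A$ is an $n\times n\times n$ tensor with $m$ nonzero entries, slicing gives

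$$\operatorname{rank}(\mathcal A)\le\min\{m,n^2\}.\tag{1}$$

As we show in Sect. 2.2, there are supports of every size up to $n^{2-o(1)}$ on which the bound of [16] is at least $m$ in every basis.

The same question is basic in algebraic complexity, where the CP rank counts the multiplications in a bilinear algorithm [7] and $m$ is the cost of evaluating term by term. Karatsuba and Ofman [10] and Strassen [15] lowered this cost by a power of $n$ for integer and matrix multiplication. Power savings are also known for Kronecker powers of a fixed tensor [1,8] and for prescribed entries of a thin matrix product [2]. All of these results use the algebraic structure of the tensor. Without such structure, the closest result that we know is the protocol of Pudlák, Rödl and Sgall [13] for arbitrary permutations. It yields CP rank $o(n^2)$ when the slices are permutation matrices, with a roughly logarithmic saving. For dense tensors only a constant factor can be gained: the maximal real or complex rank is $n^2/3+O(n^{3/2})$ [6].

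Our main result is that a power saving needs no structure. For $0<\varepsilon\le1$ and $\delta=e^{-600/\varepsilon}$, every $n\times n\times n$ tensor with $m$ nonzero entries satisfies

$$\operatorname{rank}(\mathcal A)\le n^{1+\varepsilon}+100\,n^{-\delta}m.\tag{2}$$

This includes tensors with a random support and algebraically independent entries. A second argument gives rank $O(n^{2-\delta'})$, with $\delta'>0$, whenever $m\le n^{3-\varepsilon}$. The exponent in (1) is therefore too large for every tensor with $n^{1+\varepsilon}\le m\le n^{3-\varepsilon}$. We know of no earlier power saving valid for all supports in any part of this range.

The proof replaces a sum of products by one product of sums and then corrects for the cross terms. This device goes back to Pan's trilinear aggregation [12] and also appears in [13]. The new step is a three-round scheme that moves all the cross terms of an arbitrary tensor into small diagonal blocks, to which the scheme can be applied again. The second argument uses the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [3]. Ambainis [4] earlier obtained a related power saving for cyclic shifts.

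Section 2 fixes notation and evaluates the slice bound on sparse tensors. Section 3 develops the decomposition method, and Sect. 4 derives the rank bounds and their consequences. Higher orders are treated in Sect. 5, and Sect. 6 concludes.

## 2 Tensor rank and slices

### 2.1 Notation

We work over an arbitrary field $\mathbb F$ and write $[n]=\{1,\dots,n\}$. Vectors, matrices and tensors are written as $\mathbf a$, $\mathbf A$ and $\mathcal A$, and $\mathbf e_i$ is the $i$th unit vector. The *support* of $\mathcal A$ is the set of positions of its nonzero entries, and $\operatorname{nnz}(\mathcal A)$ is its size.

Indices of different modes are regarded as distinct, so $\mathcal A\in\mathbb F^{I_1\times I_2\times I_3}$ has $I_1+I_2+I_3$ *indices*. Fixing the index of mode $d$ gives a mode-$d$ *slice*, and fixing all the other indices gives a mode-$d$ *fiber*. Restricting each mode to a subset of its indices gives a *subtensor*, which we identify with its extension by zeros.

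The CP rank is subadditive. It does not increase under a multilinear map $\mathcal A\mapsto(\mathbf M_1,\mathbf M_2,\mathbf M_3)\cdot\mathcal A$. A tensor supported on $k$ fibers has rank at most $k$.

We use two elementary estimates. If $X$ is binomial with mean $2h$, the Chernoff bound gives

$$\Pr(X<h)\le e^{-h/4}.\tag{3}$$

If $X_1,\dots,X_\kappa$ have the same mean $\mu$, then $\max_cX_c-\mu\le(\sum_c(X_c-\mu)^2)^{1/2}$, and so

$$\mathbb E\max_cX_c\le\mu+\Big(\sum_c\operatorname{Var}X_c\Big)^{1/2}.\tag{4}$$

### 2.2 The slice bound for sparse tensors

Let $\Gamma_d(\mathcal A)$ be the least value of $\sum_i\operatorname{rank}(\mathbf B_i)$ over all bases $(\mathbf B_i)$ of the span of the mode-$d$ slices. Over $\mathbb R$, this is the bound in [16, (10)] for the best basis. An $n\times n\times n$ tensor satisfies

$$\operatorname{rank}(\mathcal A)\le\Gamma_d(\mathcal A)\le\min\{\operatorname{nnz}(\mathcal A),n^2\}.$$

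**Definition 2.1** A third-order tensor has *isolated slices* if every slice has the following two properties. Its nonzero entries lie in distinct rows and distinct columns. All other slices of the same mode vanish on the submatrix formed by these rows and columns.

**Lemma 2.2** *If $\mathcal A$ has isolated slices, then $\Gamma_d(\mathcal A)=\operatorname{nnz}(\mathcal A)$ for $d=1,2,3$.*

*Proof* The nonzero mode-$d$ slices $\mathbf A_1,\dots,\mathbf A_r$ are linearly independent. Any basis of their span has the form $\mathbf B_i=\sum_jc_{ij}\mathbf A_j$ with $(c_{ij})$ invertible. Hence some permutation $\sigma$ has $c_{i\sigma(i)}\ne0$ for all $i$. On the submatrix belonging to $\mathbf A_{\sigma(i)}$, the matrix $\mathbf B_i$ equals $c_{i\sigma(i)}\mathbf A_{\sigma(i)}$. Thus $\operatorname{rank}(\mathbf B_i)\ge\operatorname{nnz}(\mathbf A_{\sigma(i)})$, and we sum over $i$. □

**Example 2.3** The matrix multiplication tensor has isolated slices. A denser example comes from the construction of Ruzsa and Szemerédi [14]. Behrend [5] found sets $B\subset[k]$ of size $k^{1-o(1)}$ in which $b+b'=2b''$ forces $b=b'=b''$. Every tensor whose support is contained in

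$$\{(x,\,x+b,\,x+2b):x\in[k],\ b\in B\}$$

has isolated slices, because a violation would give a nontrivial solution of this equation. With $n=3k$, we obtain $\Gamma_1=\Gamma_2=\Gamma_3=m$ for supports of every size $m$ up to $n^{2-o(1)}$.

## 3 The decomposition method

The method rests on the identity

$$\sum_{i=1}^g\mathbf u_i\otimes\mathbf v_i\otimes\mathbf e_z=\Big(\sum_i\mathbf u_i\Big)\otimes\Big(\sum_j\mathbf v_j\Big)\otimes\mathbf e_z-\sum_{i\ne j}\mathbf u_i\otimes\mathbf v_j\otimes\mathbf e_z.\tag{5}$$

It trades $g$ entries for one rank-one term and $g(g-1)$ new entries. We attach labels to the indices and use them to control where the new entries fall.

### 3.1 Exchanging entries

In this subsection all tensors have the same size, with $\nu'$ indices, and each index $v$ carries a *label* $\pi(v)\in\{0,1\}^\ell$.

A *key* is a matrix $\mathbf K=(k_{rt})\in\{0,1\}^{3\times\ell}$, and a *word* is an element $\alpha\in\{1,2,3\}^\ell$. A word reads a label from a key by taking one bit from each column:

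$$\mathbf K[\alpha]=(k_{\alpha_11},\dots,k_{\alpha_\ell\ell}).$$

For a fixed word, each label is read from exactly $4^\ell$ keys.

**Definition 3.1** A tensor is a *matching* if no two of its nonzero entries share an index. Given words $\alpha,\beta,\gamma$, a tensor has *type* $(\alpha,\beta,\gamma)$ if it is a sum $\sum_{\mathbf K}\mathcal M_{\mathbf K}$ over all keys, where $\mathcal M_{\mathbf K}$ is a matching and each $(x,y,z)$ in its support satisfies

$$\pi(x)=\mathbf K[\alpha],\qquad\pi(y)=\mathbf K[\beta],\qquad\pi(z)=\mathbf K[\gamma].$$

We call $(\alpha_t,\beta_t,\gamma_t)$ the *value* of the type at $t\in[\ell]$.

**Lemma 3.2** *Let $\mathcal T$ have type $(\alpha,\beta,\gamma)$.*

1. *We have $\operatorname{nnz}(\mathcal T)\le4^\ell\nu'$.*
2. *For any permutations $\sigma_1,\dots,\sigma_\ell$ of $\{1,2,3\}$, the tensor $\mathcal T$ also has the type with values $(\sigma_t(\alpha_t),\sigma_t(\beta_t),\sigma_t(\gamma_t))$.*
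3. *If $\alpha_t=\beta_t=\gamma_t$, then $\pi(x)_t=\pi(y)_t=\pi(z)_t$ for every $(x,y,z)$ in the support of $\mathcal T$.*

*Proof* An index occurs in at most $4^\ell$ of the matchings, and at most once in each. This proves part 1. For part 2, reindex the matchings by the bijection $\mathbf K\mapsto\mathbf K'$ defined by $k'_{\sigma_t(r)t}=k_{rt}$. Part 3 follows from the definition. □

**Lemma 3.3** *Let $\mathcal T_i$ have type $(\alpha^i,\beta^i,\gamma)$ for $i\in[s]$. Then*

$$\sum_i\mathcal T_i=\mathcal L+\sum_{i\ne j}\mathcal T_{ij},$$

*where $\operatorname{rank}(\mathcal L)\le4^\ell\nu'$ and $\mathcal T_{ij}$ has type $(\alpha^i,\beta^j,\gamma)$.*

*Proof* Write $\mathcal T_i=\sum_{\mathbf K}\mathcal M_{i,\mathbf K}$. Each mode-3 slice of a matching has at most one nonzero entry. Therefore

$$\mathcal M_{i,\mathbf K}=\sum_{z:\ \pi(z)=\mathbf K[\gamma]}\mathbf u_{i,\mathbf K,z}\otimes\mathbf v_{i,\mathbf K,z}\otimes\mathbf e_z,$$

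where $\mathbf u_{i,\mathbf K,z}$ and $\mathbf v_{i,\mathbf K,z}$ are either both zero or have one nonzero entry each. Apply (5) for every pair $(\mathbf K,z)$ with $\pi(z)=\mathbf K[\gamma]$. There are at most $4^\ell\nu'$ such pairs, and we let $\mathcal L$ be the sum of their rank-one terms. The cross terms with fixed $i\ne j$ and fixed $\mathbf K$ add up to

$$\mathcal M_{ij,\mathbf K}=-\sum_{z:\ \pi(z)=\mathbf K[\gamma]}\mathbf u_{i,\mathbf K,z}\otimes\mathbf v_{j,\mathbf K,z}\otimes\mathbf e_z.$$

As $z$ varies, the vectors $\mathbf u_{i,\mathbf K,z}$ have disjoint supports, since $\mathcal M_{i,\mathbf K}$ is a matching. The same holds for the vectors $\mathbf v_{j,\mathbf K,z}$. So $\mathcal M_{ij,\mathbf K}$ is a matching, and its entries have the labels $\mathbf K[\alpha^i]$, $\mathbf K[\beta^j]$, $\mathbf K[\gamma]$. Put $\mathcal T_{ij}=\sum_{\mathbf K}\mathcal M_{ij,\mathbf K}$. □

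We call this an *exchange along mode 3*. By symmetry, tensors whose types share the first or the second word can be exchanged along mode 1 or mode 2. The cost $4^\ell\nu'$ does not depend on the number of tensors exchanged, and this is the source of the saving.

For the rest of Sect. 3, fix integers $g\ge2$ and $h$ with

$$H:=2^h\ge g^{40},\qquad\ell=32h.\tag{6}$$

**Lemma 3.4** *There are subsets $U_i$ $(i\in[g])$, $V_j$ $(j\in[g^2])$ and $W_k$ $(k\in[g^4])$ of $[\ell]$ such that*

$$(U_i\triangle U_{i'})\cap(V_j\triangle V_{j'})\cap(W_k\setminus W_{k'})\tag{7}$$

*has at least $h$ elements whenever $i\ne i'$, $j\ne j'$ and $k\ne k'$.*

*Proof* Choose the subsets independently and uniformly. The size of (7) is binomial with mean $\ell/16=2h$. By (3), the probability that one of these sets is too small is at most $g^{14}e^{-h/4}\le2^{0.35h}e^{-h/4}<1$. □

Fix such subsets. From each set (7) select exactly $h$ elements, and let $\mathscr E$ be the family of selected sets. Then $|\mathscr E|\le g^{14}$.

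**Lemma 3.5** *Let $\mathcal T$ be a sum of $g^7$ tensors, each having the type with value $(1,2,3)$ at every $t$. Then $\mathcal T$ is the sum of a tensor of rank at most $3g^64^\ell\nu'$ and at most $g^{14}$ further tensors. Each of the latter has at most $4^\ell\nu'$ nonzero entries, and comes with a set $E\in\mathscr E$ such that the three labels of each of its nonzero entries agree on $E$.*

*Proof* Number the summands by $(i,j,k)\in[g]\times[g^2]\times[g^4]$. We perform three rounds of exchanges and use Lemma 3.2(2) before each round.

*Round 1.* Fix $(j,k)$. Give the $i$th summand the type with value $(2,1,3)$ on $U_i\cap W_k$ and $(1,2,3)$ elsewhere. Exchange these $g$ tensors along mode 3. For each $i\ne i'$ we get a tensor whose type has value $(1,2,3)$ outside $W_k$ and satisfies

$$\alpha_t=\beta_t\quad\text{for }t\in(U_i\triangle U_{i'})\cap W_k.\tag{8}$$

This type does not depend on $j$.

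*Round 2.* Fix $(i,i',k)$. In the type of the $j$th tensor, change the value on $V_j\setminus W_k$ from $(1,2,3)$ to $(1,3,2)$. The $g^2$ tensors still share their first word, so we exchange them along mode 1. For each $j\ne j'$ we get a tensor whose type is unchanged on $W_k$. It therefore satisfies (8), and it also satisfies

$$\beta_t=\gamma_t\quad\text{for }t\in(V_j\triangle V_{j'})\setminus W_k.\tag{9}$$

*Round 3.* Fix $(i,i',j,j')$. In the type of the $k$th tensor, permute the letters so that the second word is constantly 1. By (8), the first word is then 1 on $(U_i\triangle U_{i'})\cap W_k$. By (9), the third word is 1 on $(V_j\triangle V_{j'})\setminus W_k$. Exchange these $g^4$ tensors along mode 2. For $k\ne k'$, the tensor that takes its first word from $k$ and its third word from $k'$ has value $(1,1,1)$ on the set (7).

The three rounds use at most $g^2\cdot g^4$ exchanges each, and they leave at most $g^2\cdot g^4\cdot g^8$ tensors. Parts 1 and 3 of Lemma 3.2 give the stated properties. □

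### 3.2 The reduction of an arbitrary tensor

An arbitrary tensor can be brought into the form required by Lemma 3.5 by splitting its indices into copies.

**Proposition 3.6** *Assume (6). Let $\mathcal A$ have $m$ nonzero entries and $\nu\ge H^3$ indices, and put*

$$w=12g^{-7}m+g^7H^{128}\nu.$$

*Then $\mathcal A=\mathcal L+\sum_p\mathcal B_p$, where $\mathcal B_p$ is supported on a subtensor with $\nu_p\le2\nu/H$ indices, and*

$$\operatorname{rank}(\mathcal L)\le\frac mg+3g^6w,\qquad\sum_p\operatorname{nnz}(\mathcal B_p)\le g^{14}w,\qquad\sum_p\nu_p\le g^{14}\nu.$$

*Proof* As long as some fiber has more than $g$ nonzero entries, move it into $\mathcal L$. This happens at most $m/g$ times. Call the remaining tensor $\mathcal A_0$.

Give each index a uniform random label in $\{0,1\}^\ell$, and each nonzero entry of $\mathcal A_0$ a uniform random colour in $[g^7]$, all independently. The *class* of an entry consists of its colour and its three labels. For an index $v$, let $m_v$ be the number of nonzero entries at $v$, and let $s_v$ be the largest number of them in one class.

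Condition on the label of $v$. The class of each entry at $v$ is then uniform among $\kappa=g^74^\ell$ possibilities. Two distinct entries at $v$ have independent classes unless they lie in a common fiber. In that case their classes coincide with probability $g^{-7}2^{-\ell}$. Each entry at $v$ shares a fiber with at most $2g$ others at $v$. If $X_c$ counts the entries at $v$ in class $c$, it follows that

$$\sum_c\operatorname{Var}X_c=\sum_{e,e'}\Big(\Pr(e\text{ and }e'\text{ have the same class})-\frac1\kappa\Big)\le m_v(1+2g^{-6}2^{-\ell})\le2m_v.$$

By (4),

$$\mathbb E\,s_v\le\frac{m_v}\kappa+\sqrt{2m_v}\le\frac{2m_v}\kappa+\frac\kappa2.$$

Put $\nu'=\sum_vs_v$. Since $\sum_vm_v\le3m$, Markov's inequality gives $\nu'\le12m/\kappa+\kappa\nu$ with probability at least $1/2$. As $16^\ell=H^{128}$, this says that

$$4^\ell\nu'\le w.\tag{10}$$

Each $E\in\mathscr E$ divides the $\nu$ indices into $H$ *cells*, according to the restriction of their labels to $E$. The size of a cell has mean $\nu/H$ and variance at most $\nu/H$. By Chebyshev's inequality, it exceeds $2\nu/H$ with probability at most $H/\nu$. The probability that this happens for some $E$ and some cell is at most $g^{14}H^2/\nu\le1/4$. We can therefore fix labels and colours for which (10) holds and every cell has at most $2\nu/H$ indices.

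Replace each index $v$ by $s_v$ copies with the same label. Assign the entries at $v$ to these copies so that entries of the same class receive different copies. This gives a tensor $\mathcal T$ with $\nu'$ indices such that

$$\mathcal A_0=(\mathbf P_1,\mathbf P_2,\mathbf P_3)\cdot\mathcal T,$$

where $\mathbf P_d$ maps the unit vector of each copy to that of the original index. The entries of $\mathcal T$ in one class form a matching. We take as its key the matrix whose rows are the three labels of the class. The entries of one colour then form a tensor of the type with constant value $(1,2,3)$.

Apply Lemma 3.5 to $\mathcal T$, and apply $(\mathbf P_1,\mathbf P_2,\mathbf P_3)$ to the resulting identity. This map preserves labels and increases neither ranks nor numbers of nonzero entries. By (10), the low-rank part has rank at most $3g^6w$, and we add it to $\mathcal L$. Each of the at most $g^{14}$ other tensors has at most $w$ nonzero entries, and it is the sum of its subtensors on the cells of its set $E$. These subtensors are the $\mathcal B_p$. □

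The reduction shrinks the blocks by a factor $H/2$, but it multiplies the number of entries by about $g^7$. Later steps must therefore use larger values of $g$. This leads to the following recursion, which is started with $j=J$.

> **Decomposition by exchanges**
>
> 1. The parameters are integers $g\ge49$ and $J\ge1$, the numbers $g_j=g^{9^{J-j}}$ for $0\le j\le J$, and a power of two $H\ge g_1^{40}$. The input at level $j$ is a tensor with at most $H^3(H/2)^j$ indices.
> 2. If the tensor has at most $H^3$ indices, output its mode-3 fibers as rank-one terms.
> 3. Otherwise, apply Proposition 3.6 with $g_j$ in place of $g$. Output the rank-one terms of $\mathcal L$, and treat each $\mathcal B_p$ at level $j-1$.

## 4 Rank analysis

### 4.1 The saving over the number of nonzero entries

**Lemma 4.1** *With the parameters above, a tensor with $m$ nonzero entries and $\nu\le H^3(H/2)^J$ indices has rank at most $49m/g+H^{129}\nu$.*

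*Proof* Put $b_j=H^{128}(g_1\cdots g_j)^{15}$. We show by induction that, on an input at level $j$, the recursion outputs at most $49m/g_j+b_j\nu$ terms.

If $\nu\le H^3$, it outputs at most $\nu^2\le b_j\nu$ terms. This covers $j=0$. Otherwise, note that $49/g_{j-1}=49/g_j^9\le g_j^{-8}$. By Proposition 3.6 and the induction hypothesis, the number of terms is at most

$$\frac m{g_j}+3g_j^6w+g_j^{-8}g_j^{14}w+b_{j-1}g_j^{14}\nu=\frac{49m}{g_j}+\big(4g_j^{13}H^{128}+g_j^{14}b_{j-1}\big)\nu\le\frac{49m}{g_j}+b_j\nu.$$

Finally, $g_J=g$ and $g_1\cdots g_J\le g_1^{9/8}$, so $b_J\le H^{128}g_1^{17}\le H^{129}$. □

**Theorem 4.2** *Let $0<\varepsilon\le1$ and $\delta=e^{-600/\varepsilon}$. Every $\mathcal A\in\mathbb F^{n\times n\times n}$ satisfies*

$$\operatorname{rank}(\mathcal A)\le n^{1+\varepsilon}+100\,n^{-\delta}\operatorname{nnz}(\mathcal A).$$

*Proof* If $n^\delta\le100$, this follows from (1). Otherwise take $g=\lfloor n^\delta\rfloor$ and $J=\lceil260/\varepsilon\rceil$, and let $H$ be the power of two in $[n^{\varepsilon/130},2n^{\varepsilon/130})$. Since $9^{J-1}\le e^{572/\varepsilon}$, we have

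$$40\cdot9^{J-1}\delta\le40e^{-28/\varepsilon}\le\varepsilon/130.$$

Hence $H\ge n^{\varepsilon/130}\ge g_1^{40}\ge100^{40}>2^{131}$. Moreover $H^3(H/2)^J\ge3H^{J/2}\ge3n$, so Lemma 4.1 applies with $\nu=3n$. It remains to observe that $49/g\le100n^{-\delta}$ and

$$3nH^{129}\le2^{131}n^{1+129\varepsilon/130}\le n^{1+\varepsilon}.\qquad\square$$

**Remark 4.3** Each random choice in Sect. 3 succeeds with probability bounded below by an absolute constant, and success can be checked directly. For fixed $\varepsilon$, the recursion has bounded depth and polynomial branching. The decomposition is therefore found with an expected polynomial number of operations. The entries are only added, negated and tested for zero.

### 4.2 The saving over $n^2$

Theorem 4.2 is weaker than (1) when $m$ is much larger than $n^2$. In that range we send the cross terms of all slices into one small set of fibers. The following lemma is a bipartite form of the construction in [3]. We include its short proof.

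**Lemma 4.4** *Let $q\ge1$ be an integer, $Q=2q+1$, $\Lambda=\{-q,\dots,q\}^\ell$, and*

$$S=\{(\mathbf a,\mathbf b)\in\Lambda^2:|\langle\mathbf a,\mathbf b\rangle|>\ell\}.$$

*Then $|S|\le2e^{-\ell/(2q^4)}|\Lambda|^2$. If $\ell$ is large in terms of $q$, then $\Lambda^2\setminus S$ can be partitioned into at most $(64Q)^\ell$ parts such that $(\mathbf a,\mathbf b')\in S$ for any two distinct members $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ of one part.*

*Proof* The first claim is Hoeffding's inequality.

An integer vector of squared length at most $4\ell$ has $1$-norm at most $2\ell$. There are at most $2^\ell\binom{3\ell}{\ell}\le16^\ell$ such vectors. Thus $\Lambda$ can be coloured greedily with $16^\ell$ colours so that distinct points of one colour have squared distance greater than $4\ell$.

Partition $\Lambda^2\setminus S$ according to $\mathbf a+\mathbf b$, $\|\mathbf a\|^2$, $\langle\mathbf a,\mathbf b\rangle$ and the colour of $\mathbf a$. For large $\ell$, the number of parts is at most

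$$(2Q)^\ell(q^2\ell+1)(2\ell+1)16^\ell\le(64Q)^\ell.$$

Distinct members of one part satisfy $\mathbf b'=\mathbf b+\mathbf a-\mathbf a'$, $\mathbf a\ne\mathbf a'$ and $\|\mathbf a\|=\|\mathbf a'\|$. Hence

$$\langle\mathbf a,\mathbf b'\rangle=\langle\mathbf a,\mathbf b\rangle+\tfrac12\|\mathbf a-\mathbf a'\|^2>-\ell+2\ell=\ell.\qquad\square$$

**Theorem 4.5** *For every $0<\varepsilon\le1$ there are $C,\delta>0$ such that every $\mathcal A\in\mathbb F^{n\times n\times n}$ with $\operatorname{nnz}(\mathcal A)\le n^{3-\varepsilon}$ has rank at most $Cn^{2-\delta}$.*

*Proof* We may assume that $n$ is large. At most $n^{1-\varepsilon/2}$ mode-3 slices have more than $n^{2-\varepsilon/2}$ nonzero entries. We remove them at a cost of at most $n^{2-\varepsilon/2}$ in rank.

Choose $q$ with $Q^{\varepsilon/4}\ge64$, and let $\ell$ be minimal with $k:=Q^\ell\ge n^{1-\varepsilon/4}$. Give the indices of modes 1 and 2 independent uniform labels in $\Lambda$. Each remaining slice $\mathbf A$ is divided into $k^2$ blocks $\mathbf A_{\mathbf{ab}}$, according to the labels of its rows and columns.

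Put $t=\lceil\ln n\rceil$. A block of rank at least $t$ contains $t$ nonzero entries in distinct rows and columns. The slice has at most $k^2$ nonzero entries, so this has probability at most $\binom{k^2}{t}k^{-2t}\le1/t!$. Since $nk^2/t!\to0$, with probability tending to one all blocks of all slices have rank less than $t$.

Let $M\subset[n]^2$ be the set of positions whose pair of labels lies in $S$. With probability at least $1/2$ we have $|M|\le4n^2k^{-c}$, where $c=1/(2q^4\ln Q)$. Fix labels with both properties.

Write $\mathbf A_{\mathbf{ab}}=\mathbf U_{\mathbf{ab}}\mathbf V_{\mathbf{ab}}^T$, where the factors are $n\times t$ and vanish outside the rows with labels $\mathbf a$ and $\mathbf b$, respectively. For a part $P$ from Lemma 4.4, the matrix

$$\Big(\sum_{(\mathbf a,\mathbf b)\in P}\mathbf U_{\mathbf{ab}}\Big)\Big(\sum_{(\mathbf a,\mathbf b)\in P}\mathbf V_{\mathbf{ab}}\Big)^T$$

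has rank at most $t$ and agrees with $\sum_{(\mathbf a,\mathbf b)\in P}\mathbf A_{\mathbf{ab}}$ outside $M$. Summing over the parts, we see that $\mathbf A$ agrees outside $M$ with a matrix of rank at most

$$t(64Q)^\ell\le tk^{1+\varepsilon/4}=O(n^{1-\varepsilon^2/16}\ln n).$$

The set $M$ is the same for all slices, so the differences form a tensor supported on $|M|$ fibers. Altogether,

$$\operatorname{rank}(\mathcal A)\le n^{2-\varepsilon/2}+O(n^{2-\varepsilon^2/16}\ln n)+4n^{2-c(1-\varepsilon/4)}.\qquad\square$$

### 4.3 Consequences

Theorem 4.2, applied with $\varepsilon/2$, and Theorem 4.5 together improve (1) in the whole intermediate range.

**Corollary 4.6** *For every $0<\varepsilon\le1$ there are $C,\delta>0$ such that every $\mathcal A\in\mathbb F^{n\times n\times n}$ with $n^{1+\varepsilon}\le m=\operatorname{nnz}(\mathcal A)\le n^{3-\varepsilon}$ satisfies*

$$\operatorname{rank}(\mathcal A)\le Cn^{-\delta}\min\{m,n^2\}.$$

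*If $\mathcal A$ also has isolated slices, then $\operatorname{rank}(\mathcal A)\le Cn^{-\delta}\,\Gamma_d(\mathcal A)$ for $d=1,2,3$.*

The exponents 1 and 3 are the correct endpoints. A diagonal tensor can have $m=\operatorname{rank}(\mathcal A)=n$. A parameter count shows that some $k\times k\times k$ tensor has rank at least $k^2/3$, and one may take $k=n^{1-o(1)}$.

We can also say exactly which supports allow a rank close to their size. For a set $\Omega$ of positions, let $\rho(\Omega)$ be the largest CP rank of a third-order tensor supported in $\Omega$. Let $\tau(\Omega)$ be the largest rank of an unfolding matrix of such a tensor. Then $\tau(\Omega)\le\rho(\Omega)\le|\Omega|$.

**Corollary 4.7** *For a sequence of supports of size $m\to\infty$, we have $\rho(\Omega)=m^{1-o(1)}$ if and only if $\tau(\Omega)=m^{1-o(1)}$.*

*Proof* One direction follows from $\tau\le\rho$. For the other, suppose that $\tau(\Omega)\le n:=\lfloor m^{1-\varepsilon}\rfloor$ along a subsequence, with $0<\varepsilon<1$ fixed. In each unfolding, $\Omega$ has no $n+1$ positions in distinct rows and columns. By König's theorem, it is covered by at most $n$ rows and columns. The columns of an unfolding are fibers. After removing at most $3n$ fibers, we are therefore left with a subtensor of size at most $n\times n\times n$. Theorem 4.2 gives $\rho(\Omega)\le3n+m^{1-\varepsilon^2}+100n^{-\delta}m$, which is smaller than $m$ by a fixed power. □

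The number $\tau(\Omega)$ is computed by three bipartite matchings. Finally, the value of the low CP rank completion problem is stable under sparse changes of the data. Here $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero.

**Corollary 4.8** *Let $\varepsilon$ and $\delta$ be as in Theorem 4.2. If $m$ observations are altered, added or deleted, then*

$$\min\{\operatorname{rank}(\mathcal X):\mathcal X\in\mathbb F^{n\times n\times n},\ \mathscr P_\Omega(\mathcal X)=\mathscr P_\Omega(\mathcal T)\}$$

*changes by at most $n^{1+\varepsilon}+100n^{-\delta}m$.*

*Proof* A tensor that is feasible for one problem becomes feasible for the other after adding a tensor with at most $m$ nonzero entries. □

## 5 Tensors of higher order

For even $N$, consider an $n\times\dots\times n$ tensor of order $N$ with a square unfolding equal to the identity matrix. Its rank and its number of nonzero entries are both $n^{N/2}$. We show that a power saving begins immediately above this number. The *volume* of a tensor is the product of its dimensions.

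**Lemma 5.1** *Let $2\le p\le N$, $g\ge2$, $H=2^h\ge(gN)^6$ and $B=H^{6N^2}$. A tensor of order $p$ and volume $V$ with $m$ nonzero entries is the sum of*

1. *at most $B$ tensors, each supported on one slice, with at most $m$ nonzero entries in total;*
2. *a tensor of rank at most $4m/g$;*
3. *at most $g^NH$ tensors, each supported on a subtensor of volume at most $4V/H^2$, with at most $4g^{N-1}m$ nonzero entries in total.*

*Proof* If some dimension is less than $H^3$, part 1 alone suffices. Assume that this is not the case, and put $D=H^{5N^2}$. At most $ND\le B$ slices have more than $m/D$ nonzero entries. Remove them one after another to form part 1.

Let $\ell=2ph$, and choose independent uniform permutations $\sigma_{it}$ of $[p]$ for $i\in[g]$ and $t\in[\ell]$. For $i\ne j$ and modes $a\ne b$, the number of $t$ with $\sigma_{it}(a)=\sigma_{jt}(b)$ is binomial with mean $2h$. Since $(gN)^2e^{-h/4}<1$, by (3) we can fix the permutations so that this number is always at least $h$. Let $E_{ijab}$ consist of $h$ such values of $t$.

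Give the indices uniform labels in $\{0,1\}^\ell$, and the remaining nonzero entries uniform colours in $[g]$, all independently. An entry of colour $i$ receives the key $\mathbf K\in\{0,1\}^{p\times\ell}$ in which $k_{\sigma_{it}(a)t}$ is bit $t$ of the label of its mode-$a$ index. Its class, consisting of its colour and its key, is uniform among $\kappa=g2^{p\ell}$ possibilities.

Entries without a common index have independent classes, and each entry shares an index with at most $pm/D$ entries, itself included. The variances of the class sizes therefore sum to at most $pm^2/D\le m^2/\kappa^2$. By (4) and Markov's inequality, with probability at least $1/2$ every class has at most $4m/\kappa$ entries.

Each set $E_{ijab}$ divides the indices of modes $a$ and $b$ into $H$ cells per mode. By Chebyshev's inequality, the probability that some cell contains more than a fraction $2/H$ of its mode is at most $2(gN)^2/H<1/2$. Fix labels and colours for which all classes and all cells satisfy these bounds.

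For each key, divide its entries into at most $4m/\kappa$ groups, with at most one entry of each colour in a group. There are at most $4m/g$ groups altogether. Write the entry of colour $i$ in a group as $\mathbf u_i^{(1)}\otimes\dots\otimes\mathbf u_i^{(p)}$. Here each factor has one nonzero entry, and all factors are zero if the colour is absent. The sum of the group is

$$\bigotimes_{a=1}^p\Big(\sum_i\mathbf u_i^{(a)}\Big)-\sum_{(i_1,\dots,i_p)\text{ not constant}}\mathbf u_{i_1}^{(1)}\otimes\dots\otimes\mathbf u_{i_p}^{(p)}.$$

The first terms form part 2. Now fix a nonconstant tuple and choose $a,b$ with $i_a\ne i_b$. The corresponding cross terms of all groups form a tensor with at most $4m/g$ nonzero entries. The members of a group share their key, so the mode-$a$ and mode-$b$ labels of each such entry agree on $E_{i_ai_bab}$. This tensor is thus a sum of $H$ subtensors of volume at most $4V/H^2$. These subtensors, over all tuples, form part 3. □

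**Theorem 5.2** *For every $N\ge2$ and $\varepsilon>0$ there are $C,\delta>0$ such that every $\mathcal A\in\mathbb F^{I_1\times\dots\times I_N}$ with all $I_d\le n$ satisfies*

$$\operatorname{rank}(\mathcal A)\le C\big(n^\varepsilon\sqrt{I_1\cdots I_N}+n^{-\delta}\operatorname{nnz}(\mathcal A)\big).$$

*Proof* Let $H$ be the least power of two with $H\ge n^{\varepsilon/(7N^3)}$. Put

$$J=\lceil7N^4/\varepsilon\rceil,\qquad g=\big\lfloor H^{1/(12N(N+1)^{J-1})}\big\rfloor,\qquad g_j=g^{(N+1)^{J-j}}.$$

We may assume that $n$ is so large that $g\ge20N$. Since $H\ge g_1^{12N}$, Lemma 5.1 applies with each of $g_1,\dots,g_J$.

Put $b_j=(g_1\cdots g_j)^{N+1}$. We claim that, for $0\le j\le J$, a tensor of order $p\le N$ and volume $V\le(H^2/4)^j$ with $m$ nonzero entries has rank at most

$$\frac{5p\,m}{g_j}+(2B)^pb_j\sqrt V.\tag{11}$$

If $p=1$ or $j=0$, the rank is at most one. Otherwise apply Lemma 5.1 with $g_j$ and use induction on $p+j$. The tensors in part 1 have order $p-1$, and they contribute at most

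$$\frac{5(p-1)m}{g_j}+\tfrac12(2B)^pb_j\sqrt V.$$

Part 2 contributes at most $4m/g_j$. Part 3 contributes at most

$$\frac{5N}{g_j^{N+1}}\cdot4g_j^{N-1}m+(2B)^pb_{j-1}\cdot2g_j^N\sqrt V\le\frac m{g_j}+\tfrac12(2B)^pb_j\sqrt V.$$

The three contributions add up to (11).

Since $(H^2/4)^J\ge H^J\ge n^N$, we can apply (11) to $\mathcal A$ with $j=J$. We have $(2B)^Nb_J\le2^NH^{6N^3}g_1^{2N+2}\le H^{7N^3}=O(n^\varepsilon)$, and $g_J=g$ grows as a positive power of $n$. □

## 6 Conclusions

Sparsity alone forces the CP rank of a third-order tensor below $\min\{m,n^2\}$ by a power of $n$, for every number $m$ of nonzero entries between $n^{1+\varepsilon}$ and $n^{3-\varepsilon}$. Even unrelated slices can share rank-one terms, and a bound that treats the slices separately cannot detect this. In the language of bilinear algorithms, a power saving in multiplications requires no algebraic structure.

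The results are asymptotic. The exponents $\delta$ are far too small for numerical use, and the decompositions save multiplications at the price of extra additions.

Two problems remain open. The first is to find the largest rank of an $n\times n\times n$ tensor with $n^\mu$ nonzero entries for $1<\mu<3$. Its exponent is at least $\max\{1,2\mu/3\}$, and we have shown that it is strictly less than $\min\{\mu,2\}$. Equality with the lower bound at $\mu=3/2$ would imply that the exponent of matrix multiplication is 2. The second concerns odd orders $N\ge5$, where the threshold for a power saving lies between $n^{(N-1)/2}$ and $n^{N/2}$. For $N=3$, Theorem 4.2 shows that the lower value is the correct one.

## References

1. Alman, J., Li, B.: Asymptotic rank speedup theorems, revisited. arXiv:2605.21738 (2026)
2. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
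3. Alon, N., Moitra, A., Sudakov, B.: Nearly complete graphs decomposable into large induced matchings and their applications. J. Eur. Math. Soc. **15**(5), 1575–1596 (2013)
4. Ambainis, A.: Upper bounds on multiparty communication complexity of shifts. In: *Symposium on Theoretical Aspects of Computer Science*, pp. 631–642 (1996)
5. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**(12), 331–332 (1946)
6. Buczyński, J., Michałek, M.: The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052 (2026)
7. Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer, Berlin (1997)
8. Coppersmith, D., Winograd, S.: On the asymptotic complexity of matrix multiplication. SIAM J. Comput. **11**(3), 472–492 (1982)
9. Håstad, J.: Tensor rank is NP-complete. J. Algorithms **11**(4), 644–654 (1990)
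10. Karatsuba, A., Ofman, Yu.: Multiplication of multidigit numbers on automata. Sov. Phys. Dokl. **7**, 595–596 (1963)
11. Kruskal, J.B.: Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra Appl. **18**(2), 95–138 (1977)
12. Pan, V.Ya.: New fast algorithms for matrix operations. SIAM J. Comput. **9**(2), 321–342 (1980)
13. Pudlák, P., Rödl, V., Sgall, J.: Boolean circuits, tensor ranks, and communication complexity. SIAM J. Comput. **26**(3), 605–633 (1997)
14. Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai **18**, 939–945 (1978)
15. Strassen, V.: Gaussian elimination is not optimal. Numer. Math. **13**, 354–356 (1969)
16. Zeng, C., Jiang, T.-X., Ng, M.K.: An approximation method of CP rank for third-order tensor completion. Numer. Math. **147**, 727–757 (2021)
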